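# ON STORAGE AND ACCELERATION IN BFGS METHODS FOR LARGE SCALE CONVEX OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

We ask whether the storage used by BFGS methods provably accelerates convergence when the line search enforces only the Wolfe conditions. We show that the unmodified BFGS method reduces the error in the objective as $O(1/k^2)$ on every convex function that has a bounded level set and Lipschitz fourth derivatives. The constant depends on the derivative bounds, the size of the level set and the parameters of the method, but not on the dimension. The order is optimal among such bounds. If only the Hessian is Lipschitz, we obtain $O(k^{-3/2})$.

We also study a limited memory method that deletes its $q$ oldest corrections whenever its $m$ storage positions overflow. With a fixed scaling, a bounded level set and Lipschitz fourth derivatives, its error is $O(1/k^2+1/(qk))$. On quadratics with condition number $\kappa$, and with the usual dynamic scaling applied at each deletion, it needs $O((\kappa/q+\sqrt\kappa)\log(1/\epsilon))$ iterations. The same rate holds asymptotically on every twice continuously differentiable, uniformly convex function. Taking $q$ proportional to $m$ thus gives a speed-up proportional to the storage, until the conjugate gradient rate is reached. The orders are sharp when all corrections are deleted at once. No speed-up is claimed for $q=1$, the standard L-BFGS rule.

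*Key words:* large scale optimization, BFGS method, limited memory methods, Wolfe conditions, acceleration.

*Abbreviated title:* Storage and acceleration in BFGS.

## 1. Introduction

Our subject is the problem

$$\min f(x), \tag{1.1}$$

where $f:\mathbf R^n\to\mathbf R$ is smooth and convex, its gradient $g$ is available, and $n$ is so large that we must stop after far fewer than $n$ iterations. A useful error bound must then be independent of $n$. Three kinds of such bounds are classical: (i) the gradient method has error $O(1/k)$ after $k$ iterations, and needs $O(\kappa\log(1/\epsilon))$ iterations to reduce the error by a factor $\epsilon$ when the condition number is $\kappa$; (ii) on quadratics, the conjugate gradient method with exact line searches improves these to $O(1/k^2)$ and $O(\sqrt\kappa\log(1/\epsilon))$; (iii) specially designed methods attain these accelerated rates, which are optimal, on general smooth convex functions; see Nemirovski and Yudin (1983) and Nesterov (1983).

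This paper asks where BFGS methods with inexact line searches belong in that list. Liu and Nocedal (1989) regarded limited memory methods as a way of exchanging storage for speed. They gave up accurate line searches, and with them the link to conjugate gradients. They measured the speed-up obtained from additional storage, both for the L-BFGS method of Nocedal (1980) and for the method of Buckley and LeNir (1983), and asked why it fades on very large problems. Their convergence theorem cannot address these matters, because its bound gets worse as the storage grows.

Later estimates of the same type, such as that of Moritz, Nishihara and Jordan (2016), share this defect. Benefits from memory have been proved after changing the corrections themselves, by aggregation (Berahas, Curtis and Zhou (2022)) or by greedy selection (Gao, Mokhtari and Koppel (2023)). For the full BFGS method, the technique of Powell (1976) and Byrd and Nocedal (1989) has led to explicit bounds; see Rodomanov and Nesterov (2021), Rodomanov (2024) and Jin, Jiang and Mokhtari (2024). These give the rate of the gradient method at first, and faster rates after a number of iterations that in general grows with $n$. Without uniform convexity, Ding, Jin, Yang and Zhou (2026) obtain a sharp bound of order $k^{-1/2}$ on the smallest gradient, again as for the gradient method. Accelerated quasi-Newton methods do exist, but they embed the matrix in an acceleration scheme; see Jiang and Mokhtari (2023). To our knowledge, an accelerated rate independent of $n$ has been known for BFGS itself only where it coincides with conjugate gradients, that is, on quadratics with exact line searches.

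We show that neither restriction is needed. With arbitrary Wolfe steps, BFGS has the conjugate gradient complexity on quadratics, up to a constant, and the rate $O(1/k^2)$ on sufficiently smooth convex functions with bounded level sets. The reason is that $\ell$ consecutive updates of one matrix yield progress of order $\ell^2$. A limited memory method inherits this property if it deletes its old corrections in batches.

The methods and assumptions are described in §2. In §3 we derive the inequality on which all the results rest. In §4 we treat uniformly convex problems, with dynamic scaling, and give an example showing sharpness. In §5 we prove global bounds for nonquadratic functions, with a fixed scaling.

## 2. Preliminaries

We write $s_k=x_{k+1}-x_k$ and $y_k=g_{k+1}-g_k$. Norms are Euclidean, and $B\preceq B'$ means that $B'-B$ is positive semidefinite. The BFGS update with the $k$-th correction pair is

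$$U_k(B)=B-\frac{Bs_ks_k^TB}{s_k^TBs_k}+\frac{y_ky_k^T}{y_k^Ts_k}. \tag{2.1}$$

In the following algorithm $i_k$ is the index of the oldest stored pair.

**Algorithm 2.1 (Limited memory BFGS with deletion in batches)**

(1) Choose $x_0$, a scaling $\gamma>0$, constants $0<\beta'<1/2$ and $\beta'<\beta<1$, and integers $m\ge1$ and $1\le q\le m+1$. Set $k=0$ and $i_0=0$.

(2) Let $B_k$ be the result of applying $U_{i_k},\dots,U_{k-1}$, in this order, to $\gamma^{-1}I$. Set $x_{k+1}=x_k-\alpha_kB_k^{-1}g_k$, where $\alpha_k>0$ is any steplength for which

$$f(x_{k+1})\le f(x_k)+\beta' g_k^Ts_k,\qquad g_{k+1}^Ts_k\ge\beta g_k^Ts_k. \tag{2.2}$$

(3) If $k-i_k<m$, set $i_{k+1}=i_k$. Otherwise set $i_{k+1}=i_k+q$ and, if desired, choose a new $\gamma$.

(4) Increase $k$ by one and return to (2).

At most $m$ pairs enter $B_k$, so the step can be computed in $O(mn)$ operations by the recursion in Nocedal (1980). The choice $q=1$ is the deletion rule of L-BFGS, and $q=m+1$ is a complete restart. With $q\approx m/2$ the storage is always at least about half full. We also allow $m=q=\infty$, which is the BFGS method. Rules that vary the number of stored pairs are not new; Kolda, O'Leary and Nazareth (1998) study their quadratic termination.

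The usual scaling is

$$\gamma=y_k^Ts_k/\|y_k\|^2. \tag{2.3}$$

Applying it after the very first step, as in Shanno and Phua (1978), is covered by Algorithm 2.1. Indeed $s_0$ is a multiple of $g_0$ for every $\gamma$, and (2.2) involves only the step.

The iterations between two deletions form a *cycle*. The first cycle has $m+1$ iterations, and each later one has $q$. A *run* is a set of consecutive iterations $a,\dots,b-1$ within one cycle. Inside a run, each matrix is the BFGS update of its predecessor.

We need two standard facts. If $B$ is positive definite and $y_k^Ts_k>0$, then

$$v^TU_k(B)v=\min_\tau\,(v-\tau s_k)^TB(v-\tau s_k)+\frac{(y_k^Tv)^2}{y_k^Ts_k}, \tag{2.4}$$

$$\det U_k(B)=\det B\;\frac{y_k^Ts_k}{s_k^TBs_k}; \tag{2.5}$$

for the second see Powell (1976). By (2.4), $U_k(B)$ is positive definite, and the update is monotone: $B\preceq B'$ implies $U_k(B)\preceq U_k(B')$.

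### 2.1 The Problems

The Hessian of $f$ is denoted by $G$. The following conditions are in force throughout.

**Assumptions 2.1**

(1) $f$ has two continuous derivatives.

(2) The set $D=\{x: f(x)\le f(x_0)\}$ is convex and contains a minimizer $x_*$ of $f$.

(3) For some $L>0$ and $\mu\ge0$, we have $\mu I\preceq G(x)\preceq LI$ on $D$.

When $\mu>0$ these are the assumptions of Liu and Nocedal, and we put $\kappa=L/\mu$. We use the notation

$$e_k=x_k-x_*,\qquad \Delta_k=f(x_k)-f(x_*),\qquad t_k=\frac{s_k^TB_ks_k}{y_k^Ts_k},\qquad c=\beta'(1-\beta)<\tfrac14 .$$

Our upper bounds are trivial once a minimizer is reached, so in their proofs we suppose that $\Delta_k>0$.

The conditions (2.2) give

$$\Delta_k-\Delta_{k+1}\ge\beta'(-g_k^Ts_k),\qquad y_k^Ts_k\ge(1-\beta)(-g_k^Ts_k)>0. \tag{2.6}$$

Hence the iterates stay in $D$. Moreover $y_k=\bar G_ks_k$, where $\bar G_k=\int_0^1G(x_k+\tau s_k)\,d\tau$. The Cauchy–Schwarz inequality gives, for every $v$,

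$$\frac{(y_k^Tv)^2}{y_k^Ts_k}\le v^T\bar G_kv\le L\|v\|^2. \tag{2.7}$$

In particular $\|y_k\|^2/y_k^Ts_k\le L$. If $\mu>0$, the scaling (2.3) lies in $[1/L,1/\mu]$.

## 3. The basic inequality

The classical analysis follows the trace of $B_k$. We follow instead the number $e_k^TB_ke_k$, the squared distance to the solution in the metric of the method. Its role resembles that of the distance term in potential function proofs for accelerated and conjugate gradient methods; see Karimi and Vavasis (2017).

**Lemma 3.1** *For a run $a,\dots,b-1$, let*

$$W=e_a^TB_ae_a+\sum_{k=a}^{b-1}\frac{(y_k^Te_{k+1})^2}{y_k^Ts_k}. \tag{3.1}$$

*Then*

$$\frac1{\Delta_b}-\frac1{\Delta_a}\ \ge\ \frac cW\Big(\sum_{k=a}^{b-1}\sqrt{t_k}\Big)^2. \tag{3.2}$$

**Proof:** The minimum in (2.4) does not change when $v=e_{k+1}$ is replaced by $e_k=e_{k+1}-s_k$. Since $B_ks_k=-\alpha_kg_k$, we obtain the identity

$$e_{k+1}^TU_k(B_k)e_{k+1}=e_k^TB_ke_k-\frac{(g_k^Te_k)^2}{g_k^TB_k^{-1}g_k}+\frac{(y_k^Te_{k+1})^2}{y_k^Ts_k}. \tag{3.3}$$

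We have $U_k(B_k)=B_{k+1}$ for $a\le k<b-1$, and $U_{b-1}(B_{b-1})$ is positive definite. Summing (3.3) therefore gives

$$\sum_{k=a}^{b-1}\frac{(g_k^Te_k)^2}{g_k^TB_k^{-1}g_k}\le W. \tag{3.4}$$

Now $s_k^TB_ks_k=\alpha_k(-g_k^Ts_k)$, so the second inequality in (2.6) gives $\alpha_k\ge(1-\beta)t_k$. The first then gives

$$\Delta_k-\Delta_{k+1}\ge\beta'\alpha_k\,g_k^TB_k^{-1}g_k\ge c\,t_k\,g_k^TB_k^{-1}g_k .$$

By convexity $g_k^Te_k\ge\Delta_k$. With $w_k=1/\Delta_{k+1}-1/\Delta_k$ we thus have

$$\frac{(g_k^Te_k)^2}{g_k^TB_k^{-1}g_k}\ge\frac{c\,t_k\,\Delta_k\Delta_{k+1}}{\Delta_k-\Delta_{k+1}}=\frac{c\,t_k}{w_k}.$$

By (3.4), $\sum t_k/w_k\le W/c$. The result follows from $(\sum\sqrt{t_k})^2\le(\sum t_k/w_k)(\sum w_k)$. □

If the $t_k$ are not small, the right side of (3.2) grows with the square of the length of the run, provided that $W$ stays bounded. It remains to verify these two properties.

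## 4. Uniformly convex problems

The following theorem needs no assumptions on $f$ beyond those of Liu and Nocedal. It allows the scaling (2.3) to be applied at every deletion.

**Theorem 4.1** *Let Assumptions 2.1 hold with $\mu>0$, and let $\gamma\in[1/L,1/\mu]$ in every cycle. Define*

$$r=\exp\Big(-\frac{c^2\min\{q,\lfloor\sqrt\kappa\rfloor\}}{3\kappa}\Big).$$

*(a) If $f$ is quadratic, then $\Delta_k\le2r^k\Delta_0$ for all $k$. This includes the BFGS method, $m=q=\infty$.*

*(b) For general $f$ and finite $m$, there is a constant $C$, which may depend on the problem and the iterates, such that $\Delta_k\le Cr^k$ for all $k$.*

**Proof:** We show that a run $a,\dots,b-1$ of length $\ell=b-a$ satisfies

$$\frac{\Delta_a}{\Delta_b}\ge1+\frac{c^2\ell^2}{2\kappa}, \tag{4.1}$$

always in case (a), and for all sufficiently large $a$ in case (b). Let $\gamma$ be the scaling of the run, and put $\rho=\gamma L$ and $\sigma=1/(\gamma\mu)$. Then $\rho,\sigma\ge1$ and $\rho\sigma=\kappa$.

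Suppose first that $f$ is quadratic with Hessian $A$. Then $A/\rho\preceq\gamma^{-1}I\preceq\sigma A$. Since $y_j=As_j$, we have for $\theta>0$

$$U_j(\theta A)=\theta A+(1-\theta)\frac{y_jy_j^T}{y_j^Ts_j}.$$

Thus $U_j(A/\rho)\succeq A/\rho$ and $U_j(\sigma A)\preceq\sigma A$. By monotonicity,

$$A/\rho\preceq B_k\preceq\sigma A \tag{4.2}$$

throughout the run, a property that goes back to Fletcher (1970). Hence $t_k\ge1/\rho$ and $e_a^TB_ae_a\le2\sigma\Delta_a$.

To bound the sum in (3.1), put $u=-g_k^Ts_k$ and $h=y_k^Ts_k$. Then

$$y_k^Te_{k+1}=s_k^Tg_{k+1}=h-u,\qquad 0<\Delta_k-\Delta_{k+1}=u-h/2 .$$

So $0<h<2u$ and $|h-u|\le u$. By (2.6),

$$\frac{(y_k^Te_{k+1})^2}{y_k^Ts_k}\le\frac{u^2}{h}\le\frac{u}{1-\beta}\le\frac{\Delta_k-\Delta_{k+1}}c. \tag{4.3}$$

Therefore $W\le(2\sigma+1/c)\Delta_a$, and Lemma 3.1 gives

$$\frac{\Delta_a}{\Delta_b}-1\ge\frac{c\,\ell^2}{\rho(2\sigma+1/c)}\ge\frac{c^2\ell^2}{(2c+1)\kappa}\ge\frac{2c^2\ell^2}{3\kappa}. \tag{4.4}$$

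This proves (4.1) in case (a), with some room to spare.

In case (b), divide each pair by $\|s_j\|$, which does not alter $U_j$. The pairs then lie in the compact set $\{\|s\|=1,\ \|y\|\le L,\ y^Ts\ge\mu\}$. The matrix $B_k$ is a continuous, positive definite function of $\gamma$ and of at most $m$ such pairs. Hence $\{B_k\}$ and $\{B_k^{-1}\}$ are bounded. For a run consisting of the single iteration $k$, it follows that $t_k$ is bounded away from zero and, by (2.7), that $W=O(\Delta_k)$. Lemma 3.1 now shows that $x_k\to x_*$.

Let $A=G(x_*)$, so that $y_j=As_j+o(\|s_j\|)$. By uniform continuity, $B_k$ differs by $o(1)$ from the matrix built from the pairs $(s_j,As_j)$, and that matrix satisfies (4.2). Thus, as $a\to\infty$,

$$t_k\ge(1-o(1))/\rho,\qquad e_a^TB_ae_a\le(2\sigma+o(1))\Delta_a .$$

We also have $g_{k+1}=Ae_{k+1}+o(\|e_{k+1}\|)$, and therefore

$$y_k^Te_{k+1}=h-u+o(\|s_k\|\,\|e_{k+1}\|),\qquad 0<\Delta_k-\Delta_{k+1}=u-(1+o(1))h/2 .$$

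Since $h\ge\mu\|s_k\|^2$ and $\|e_{k+1}\|^2\le2\Delta_a/\mu$, the final bound in (4.3) holds with an additional term $o(\Delta_a)$. A run has at most $m+1$ iterations, so $W\le(2\sigma+1/c+o(1))\Delta_a$. Hence (4.4) holds up to a factor $1-o(1)$, which gives (4.1) for large $a$.

Finally let $\ell_0=\min\{q,\lfloor\sqrt\kappa\rfloor\}$. Every complete cycle has at least $\ell_0$ iterations. The first $k$ iterations can therefore be divided into runs with $\ell_0\le\ell<2\ell_0$, leaving fewer than $\ell_0$ iterations over. For such a run $z=c^2\ell^2/(2\kappa)\le1/8$, so that

$$\log(1+z)\ge\frac{2z}3\ge\ell\,\frac{c^2\ell_0}{3\kappa}.$$

Thus (4.1) gives $\Delta_b\le r^\ell\Delta_a$. In case (a) we obtain $\Delta_k\le r^{k-\ell_0}\Delta_0\le2r^k\Delta_0$. In case (b) the runs that begin before some fixed iteration are excepted, and this affects only the constant. □

If $q$ is proportional to $m$, the guaranteed number of iterations per digit of accuracy is of order $\kappa/m+\sqrt\kappa$. Note that the proof of (4.1) for quadratics does not depend on which old pairs enter $B_a$. It therefore applies also to the BFGS cycles of the method of Buckley and LeNir, with scalings in $[1/L,1/\mu]$.

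On quadratics the line search can even be omitted. Take $\gamma=1/L$ and $\alpha_k=1$, as Rodomanov and Nesterov (2021) do. By (4.2), $A\preceq B_k\preceq\kappa A$, so that $\Delta_k-\Delta_{k+1}\ge\frac12g_k^TB_k^{-1}g_k$. Since $g_k^Te_k=2\Delta_k$, each term on the left of (3.4) is at least $2/w_k$. By (2.7), $W\le2(\kappa+\ell)\Delta_a$. Hence every run satisfies

$$\Delta_a/\Delta_b\ge1+\ell^2/(\kappa+\ell).$$

### 4.1 Sharpness

For complete restarts the dependence on $q$ and $\kappa$ cannot be improved. The example is the classical worst case of the restarted conjugate gradient method; compare Forsythe (1968).

**Proposition 4.2** *Let $q=m+1$ and $\kappa\ge4$. There is a quadratic in $q+1$ variables with condition number $\kappa$, and a starting point, for which Algorithm 2.1 with exact line searches gives, whenever $q$ divides $k$,*

$$\Delta_k\ge\exp\big(-16k\min\{q,\sqrt\kappa\}/\kappa\big)\,\Delta_0 .$$

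**Proof:** Exact steps satisfy (2.2) on a quadratic, and each cycle then reproduces $q$ steps of the conjugate gradient method; see Nazareth (1979). Let $A={\rm diag}(\lambda_0,\dots,\lambda_q)$, where

$$\frac{L+\mu-2\lambda_j}{L-\mu}=\cos\frac{j\pi}q .$$

Choose $x_0$ so that the squared components of $g_0$ are $\frac12,1,\dots,1,\frac12$. With $T_q$ the Chebyshev polynomial, define

$$P(\lambda)=\frac1T\,T_q\Big(\frac{L+\mu-2\lambda}{L-\mu}\Big),\qquad T=T_q\Big(\frac{\kappa+1}{\kappa-1}\Big).$$

Then $P(0)=1$ and $P(\lambda_j)=(-1)^j/T$. By the discrete orthogonality of cosines, $P(A)g_0$ is orthogonal to $A^ig_0$ for $0\le i<q$. This characterizes the $q$-th conjugate gradient residual, so $g_q=P(A)g_0$.

Every component of the gradient has been multiplied by $\pm1/T$. The same thus happens in every cycle, and $\Delta_k=T^{-2k/q}\Delta_0$. Finally $T=\cosh q\eta$, where $\eta=\log\frac{\sqrt\kappa+1}{\sqrt\kappa-1}\le4/\sqrt\kappa$, and $\log\cosh z\le\min\{z^2/2,z\}$ for $z\ge0$. □

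## 5. General convex problems

We now seek bounds that hold from the first iteration, for functions that may be far from quadratic. In this section $\gamma>0$ is arbitrary but is *never changed*, and $\mu$ may be zero. Any other fixed positive definite initial matrix reduces to this case by a linear change of variables. We put

$$\rho=\gamma L,\qquad K=(1+\rho)/c .$$

The bound (4.2) is no longer available, and some $t_k$ may be very small. However, their geometric mean is not. For the BFGS method this follows from the determinant argument of Powell (1976). We show that it survives deletions.

**Lemma 5.1** *For all $k$, $\ \prod_{j<k}t_j\ge(1+\rho)^{-k}$.*

**Proof:** Let $B(i,k)$ be the result of applying $U_i,\dots,U_{k-1}$ to $\gamma^{-1}I$, and let $d(i,k)=\det(\gamma B(i,k))$. Thus $d(k,k)=1$. By (2.1),

$$B(i,k)\preceq\hat B(i,k)\equiv\gamma^{-1}I+\sum_{j=i}^{k-1}\frac{y_jy_j^T}{y_j^Ts_j}. \tag{5.1}$$

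Adding one term of this sum to a matrix $\succeq\gamma^{-1}I$ multiplies its determinant by at most $1+\rho$. Hence $\det(\gamma\hat B(i,k))\le(1+\rho)^{k-i}$.

If $B\preceq B'$, then by (2.5) the ratio $\det B'/\det B$ does not increase when both matrices are updated with the same pair. Their order is also preserved. Let $i\le i'\le k$, and apply $U_{i'},\dots,U_{k-1}$ to the two matrices $\gamma^{-1}I\preceq\hat B(i,i')$. The first becomes $B(i',k)$. The second becomes a matrix $\succeq B(i,k)$, by (5.1) and monotonicity. Therefore

$$d(i,k)\le(1+\rho)^{i'-i}\,d(i',k). \tag{5.2}$$

Since $B_j=B(i_j,j)$, we have from (2.5) and (5.2)

$$t_j=\frac{d(i_j,j)}{d(i_j,j+1)}\ge(1+\rho)^{-(i_{j+1}-i_j)}\frac{d(i_j,j)}{d(i_{j+1},j+1)} .$$

The product over $j<k$ is thus at least $(1+\rho)^{-i_k}/d(i_k,k)$. By (5.2) with $i'=k$, we have $d(i_k,k)\le(1+\rho)^{k-i_k}$. □

To bound $W$, we use the fact that a smooth function which varies little on a segment has a small second derivative along it.

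**Assumption 5.1** There are an integer $p\ge3$ and a number $N\ge0$ with the following property. For all $x,z\in D$, the derivative of order $p-1$ of $\tau\mapsto f(x+\tau(z-x))$ exists and is Lipschitz on $[0,1]$, with constant $p!\,N$.

If $D$ is bounded and the $(p-1)$-st derivative of $f$ has Lipschitz constant $M$ on $D$, we may take $N=M({\rm diam}\,D)^p/p!$. The case $p=3$ is the customary assumption of a Lipschitz Hessian. For a polynomial of degree less than $p$ we may take $N=0$, whatever its coefficients and its number of variables.

**Lemma 5.2** *Let Assumption 5.1 hold, and let $0<\Delta\le\Delta_0$. If $f(x)$ and $f(x')$ are at most $f(x_*)+\Delta$, then*

$$(x'-x_*)^TG(x)(x'-x_*)\le\omega(\Delta)\equiv8p^4\max\{\Delta,N\}^{2/p}\Delta^{1-2/p}. \tag{5.3}$$

**Proof:** Let $z$ be either $x'$ or $x_*$, and put

$$\phi(\tau)=f(x+\tau(z-x))-f(x_*)-\Delta/2 .$$

By convexity $|\phi|\le\Delta/2$ on $[0,1]$. Let $h=(\Delta/\max\{\Delta,N\})^{1/p}\le1$, and let $P$ be the Taylor polynomial of $\phi$ at $0$ of degree $p-1$. On $[0,h]$ we have $|\phi-P|\le Nh^p\le\Delta$, and so $|P|\le3\Delta/2$.

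Markov's inequality states that a polynomial $Q$ of degree at most $d$ satisfies $\max|Q''|\le\frac13d^2(d^2-1)\max|Q|$, the maxima being taken over $[-1,1]$; see Borwein and Erdélyi (1995). After rescaling to $[0,h]$ it gives

$$(z-x)^TG(x)(z-x)=P''(0)\le2p^4\Delta/h^2=\omega(\Delta)/4 .$$

Since $x'-x_*=(x'-x)-(x_*-x)$, the triangle inequality for the seminorm defined by $G(x)$ completes the proof. □

If $j\le k$, then $f\le f(x_*)+\Delta_j$ both at $x_k$ and on the segment from $x_j$ to $x_{j+1}$. By (2.7) and (5.3), $(y_j^Te_k)^2/y_j^Ts_j\le\omega(\Delta_j)$. Combining this with (3.1) and (5.1), we find that every run satisfies

$$W\le\frac{\|e_a\|^2}\gamma+\sum_{j=i_a}^{b-1}\omega(\Delta_j). \tag{5.4}$$

The sum has at most $m+1$ terms. We can now prove the main result.

**Theorem 5.3** *Let Assumptions 2.1 and 5.1 hold, and let $\gamma$ be fixed. Put $R=\|x_0-x_*\|$ if $m=\infty$. Otherwise put $R=\sup_{x\in D}\|x-x_*\|$, and assume that it is finite. Then for all $k\ge1$,*

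$$\Delta_k\le\Big[\frac{2KR^2}\gamma+(16p^4KZ)^{p/2}\max\{\Delta_0,N\}\Big]\Big(\frac1{k^2}+\frac1{qk}\Big), \tag{5.5}$$

*where, with $\nu=\min\{k,m+1\}$,*

$$Z=4\nu^{1/3}\ \text{ if }p=3,\qquad Z=2+\log\nu\ \text{ if }p=4,\qquad Z=7\ \text{ if }p\ge5 .$$

*In particular, the BFGS method with any Wolfe line search has $\Delta_k=O(k^{-3/2})$ if $p=3$, $\Delta_k=O(k^{-2}\log^2k)$ if $p=4$, and $\Delta_k=O(k^{-2})$ if $p\ge5$.*

**Proof:** Fix $k$ and define

$$V=\frac{R^2}\gamma+\sum_{j=0}^{\nu-1}\omega(\Delta_j).$$

The function $\omega$ is increasing and the $\Delta_j$ decrease. Hence (5.4) gives $W\le V$ for every run that starts at the beginning of a cycle and has $b\le k$.

The deletions divide the first $k$ iterations into $J\le1+k/q$ such runs. We add the inequalities (3.2) for these runs and apply the Cauchy–Schwarz inequality. The arithmetic-geometric mean inequality and Lemma 5.1 then give

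$$\frac1{\Delta_k}\ge\frac c{VJ}\Big(\sum_{j<k}\sqrt{t_j}\Big)^2\ge\frac{c\,k^2}{VJ(1+\rho)} .$$

Thus

$$\Delta_k\le KV\Big(\frac1{k^2}+\frac1{qk}\Big). \tag{5.6}$$

It remains to bound $V$. For $1\le j\le\nu$ the first $j$ iterations form a single run, so the same argument gives $\Delta_j\le KV/j^2$. Also $\Delta_0\le LR^2/2\le KV$. Let $E=\max\{\Delta_0,N\}$. Substituting these bounds in the definition of $V$, we obtain

$$V\le\frac{R^2}\gamma+8p^4E^{2/p}(KV)^{1-2/p}\Big(1+\sum_{j=1}^{\nu-1}j^{-2+4/p}\Big).$$

Comparison with an integral shows that the last factor is at most $Z$. One of the two terms on the right is at least $V/2$. If it is the first, then $KV\le2KR^2/\gamma$. If it is the second, then $(KV)^{2/p}\le16p^4KZE^{2/p}$. In either case (5.5) follows from (5.6). □

For $\gamma=1/L$ and $p\ge5$, the bound takes the form

$$f(x_k)-f(x_*)\le C\,(LR^2+N)\Big(\frac1{k^2}+\frac1{qk}\Big), \tag{5.7}$$

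where $C$ depends only on $p$, $\beta'$ and $\beta$. On convex polynomials of fixed degree that satisfy Assumptions 2.1, the BFGS method therefore has the same guarantee as Nesterov's method, up to a constant.

Both terms in (5.7) are needed. In Proposition 4.2, let $k$ be a multiple of $q$ and take $\kappa=qk\ge4$. Since $\Delta_0\ge\mu R^2/2$, we obtain $\Delta_k\ge e^{-16}LR^2/(2qk)$ for the restarted method, with $N=0$. When $q=k$, the first $k$ iterations are those of the BFGS method, so its order $k^{-2}$ cannot be improved uniformly in $n$.

### 5.1 A Global Linear Rate

Part (b) of Theorem 4.1 is asymptotic. We obtain a global version when there is a moderate constant $\chi$ such that

$$(x'-x_*)^TG(x)(x'-x_*)\le\chi\,\big(\max\{f(x),f(x')\}-f(x_*)\big)\quad\text{for all }x,x'\in D. \tag{5.8}$$

By Lemma 5.2, this holds with $\chi=8(d+1)^4$ for a convex polynomial of degree $d\ge2$. By Taylor's formula, it holds with $\chi=2\theta$ if $G(x)\preceq\theta G(x')$ for all $x,x'\in D$.

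**Theorem 5.4** *Let Assumptions 2.1 hold with $\mu>0$, and suppose that (5.8) is satisfied. Let $\gamma=1/L$ throughout, let $m$ be finite, and let $q\ge(m+1)/2$. Then, for $0<\epsilon<1$, Algorithm 2.1 attains $\Delta_k\le\epsilon\Delta_0$ within*

$$2q+\Big(4q+\frac{16\kappa}{cq}+\frac{16\chi}c\Big)\log\frac1\epsilon$$

*iterations.*

**Proof:** Let cycle $l=0,1,\dots$ begin at iteration $a_l$, and put $a_{-1}=0$. Its length $\ell_l$ lies in $[q,2q]$. For $l\ge1$ it starts with $m+1-q\le q$ old pairs, all of which come from the preceding cycle.

By (5.8), inequality (5.4) holds with $\omega(\Delta)=\chi\Delta$. Since $\|e_a\|^2\le2\Delta_a/\mu$, cycle $l$ has $W\le2(\kappa+\chi q)\Delta_{a_{l-1}}$. Let $\tau_l$ be the geometric mean of the $t_j$ in this cycle. Lemma 3.1 and $\Delta_{a_l}\le\Delta_{a_{l-1}}$ give

$$\frac{\Delta_{a_{l-1}}}{\Delta_{a_{l+1}}}\ge1+2\xi\tau_l,\qquad\text{where}\quad\xi=\frac{cq^2}{4(\kappa+\chi q)} .$$

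Let $k=a_J$. We take logarithms, multiply by $\ell_l$, and sum over $l<J$. The resulting left side is at most $4q\log(\Delta_0/\Delta_k)$. Lemma 5.1 with $\rho=1$ gives $\sum\ell_l\log\tau_l\ge-k\log2$. The function $z\mapsto\log(1+2\xi e^z)$ is convex and increasing, so Jensen's inequality yields

$$4q\log(\Delta_0/\Delta_k)\ge k\log(1+\xi)\ge\frac{k}{1+1/\xi}.$$

It is therefore enough to complete the cycle in which $k$ reaches $4q(1+1/\xi)\log(1/\epsilon)$. □

For uniformly convex polynomials of fixed degree the bound is $O((\kappa/m+m)\log(1/\epsilon))$. With $m\approx\sqrt\kappa$ this is the optimal order $\sqrt\kappa\log(1/\epsilon)$.

## 6. Final Remarks

The acceleration of the BFGS method does not depend on conjugacy. It comes from the identity (3.3), which holds for any steplength and for nonquadratic functions, and which can be summed for as long as no correction is deleted. For the method with deletion in batches, this gives a precise form to the exchange of storage for speed that Liu and Nocedal had in mind. The guaranteed speed-up grows in proportion to $m$, and it ceases when $m$ is comparable to the number of iterations per digit of accuracy. Such a saturation is consistent with their observation that more storage did little good on several problems solved in a small multiple of $m$ iterations.

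We have not explained their experiments, however. These used $q=1$, for which our bounds show no benefit from storage. Nor do we claim that deletion in batches is faster in practice. We have made no numerical tests, the constants are pessimistic, and we count iterations rather than function evaluations.

Two questions are left open by this analysis. The first is whether the exponent $3/2$ in Theorem 5.3 can be raised to $2$ when only the Hessian is Lipschitz. The second is whether some other rule for selecting the stored pairs attains the accelerated rate, with arbitrary Wolfe steps and the scalings considered here, using far fewer than $\sqrt\kappa$ pairs.
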